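# ON THE NUMBER OF HIDDEN UNITS NEEDED TO FIT ARBITRARY BOOLEAN DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case size of a depth-two threshold network that reproduces $N$ prescribed Boolean examples is determined to within a constant factor. Any $N$ vertices of a hypercube of any dimension, carrying any binary labels, are shown to be fitted by a majority vote of $O(N/\log^2N)$ linear threshold units. This order cannot be lowered in the worst case, even with arbitrary output weights. No assumption of general position, randomness or density is made. For hidden units that threshold polynomials of a fixed degree $d$, the worst-case order is shown to be $N/\log^{d+1}N$. For an individual set of $N$ real inputs, the width needed to fit all labellings is located within a factor $O(\log^3N)$ by a linear-algebraic parameter.

## 1 INTRODUCTION

In this article we ask how large a single hidden layer must be if a network is to give prescribed answers on $N$ given Boolean inputs, its other answers being unconstrained. Baldi and Venkatesh [2], in making their case for shallow circuits, remarked that the cost of such a task can be related to the number of inputs that matter. They did not give the relation. We find its worst-case order at depth two, both for linear threshold units and for higher-order units of the kind studied in their paper.

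Counting shows that some data sets need on the order of $N/\log^2N$ linear units. To match this, an average unit must take care of $\log^2N$ examples. Yet the data may span only $\log N$ dimensions, so that a unit has only about $\log N$ effective weights. The data may also be a sparse and irregular subset of a much larger cube, with no product structure to exploit. We show that in every case a positive fraction of the examples, however chosen, contains on the order of $\log^2N$ points that can be cut out from all the other examples by two parallel hyperplanes.

The proof first reduces the dimension to a power of $\log N$. It then groups the examples by common prefixes into small and large cells, and builds a weight vector as a sum of three parts. The first selects about $\log\log N$ examples in a small cell. The second makes this happen simultaneously in about $\log N/\log\log N$ small cells of a large cell. The third retains about $\log N$ large cells in which the first two have succeeded, and excludes all others.

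## 2 COMPLEXITY

Logarithms are to base two. Inputs are written with 0 and 1; the results are the same for $\pm1$.

**Definition 1** A *unit of degree $d$* computes $\mathbf 1[P(x)\ge0]$, where $P$ is a real polynomial of degree at most $d$. A *network of width $m$* consists of $m$ such hidden units feeding one linear threshold output unit. For a finite set $X\subset\mathbb R^n$, let $w_d(X)$ be the least width at which every $f:X\to\{0,1\}$ can be computed. Let $W_d(N)$ be the maximum of $w_d(X)$ over all $n$ and all $X\subseteq\{0,1\}^n$ with $|X|=N$.

Write $r_d(Z)$ for the dimension of the space of polynomials of degree at most $d$, restricted to $Z$. The following bound is standard.

**Proposition 1** If $Z\subseteq X$ and $|Z|\ge2$, then $w_d(X)\ge |Z|/(5\,r_d(Z)\log|Z|)$.

*Proof.* Thresholding an $r$-dimensional space of functions that contains the constants gives at most $2|Z|^r$ dichotomies of $Z$ [6]. Put $r=r_d(Z)$ and $m=w_d(X)\ge1$. Then $2^{|Z|}\le(2|Z|^r)^m\cdot2|Z|^{m+1}$. Take logarithms. ∎

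Earlier upper bounds depend on special features of the inputs. Baum [4] fits $N$ points in general position in $\mathbb R^n$ with $O(\lceil N/n\rceil)$ linear units. Some hypothesis is needed for real inputs, since alternating labels on a line require $N-1$ units. Sakurai [15], with one hidden layer and real inputs, and Maass [11], with two or more hidden layers and Boolean inputs, store logarithmically many labels per weight, but on point sets of their own design. The memorisation theorems of [14,16] use more layers and depend on the separation of the points. Lupanov's asymptotically optimal circuits [10] also use more layers.

The closest work concerns the whole cube. Aaronson et al. [1] showed that every subset of $\{0,1\}^n$ is covered exactly by $O(2^n/n)$ hyperplanes. Johnston [7] recently improved this to $O(2^n/n^2)$, by finding large hyperplane sections inside dense subsets of the cube. A hyperplane costs two units, so his theorem gives $w_1(\{0,1\}^n)=O(2^n/n^2)$, matching the counting bound (see also [9]). Applied to a set of fewer than $2^n/n^2$ examples, however, this bound is no better than one unit per example. For arbitrary Boolean data, Baldi and Vershynin [3] proved that a single linear unit realises at least $2^{(\log^2N)/16}$ dichotomies. Our main theorem shows that this many bits per unit can, up to a constant factor, be put to use for every labelling.

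**Theorem 1** For each fixed $d\ge1$ there are constants $c_d,C_d>0$ such that, for all $N\ge2$,

$$c_d\,\frac{N}{\log^{d+1}N}\ \le\ W_d(N)\ \le\ C_d\,\frac{N}{\log^{d+1}N}.$$

The upper bound is attained with an output unit that takes a simple majority vote.

Since $r_d(X)\le(n+1)^d$, Proposition 1 shows that the upper bound has the right order for *each* exponentially large data set.

**Corollary 1** Fix $d\ge1$ and $\gamma>0$. Every $X\subseteq\{0,1\}^n$ with $|X|\ge2^{\gamma n}$ has $w_d(X)=\Theta(|X|/n^{d+1})$, with constants depending only on $d$ and $\gamma$.

As in [7], we reduce the covering problem to an extremal one.

**Definition 2** A *slab of degree $d$ in $X$* is a set $\{x\in X:|P(x)|\le1\}$, where $P$ has degree at most $d$.

**Theorem 2** Fix $d\ge1$ and $\kappa\ge1$. There is $c>0$ such that the following holds for all sufficiently large $N$ and every $n$. Suppose that $S\subseteq X\subseteq\{0,1\}^n$, with $|X|\le N$ and $|S|\ge pN$, where $(\log N)^{-\kappa}\le p\le1/2$. Then $S$ contains a slab of degree $d$ in $X$ having at least

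$$c\,\frac{\log^{d+1}N}{\log(1/p)}$$

points.

*Proof of Theorem 1 from Theorem 2.* For the lower bound, let $X$ contain a subcube $Z$ of dimension $\lfloor\log N\rfloor$ and apply Proposition 1.

For the upper bound we partition $f^{-1}(1)$ into slabs in $X$. Single points are slabs, so we may assume that $N$ is large. Put $h=\log N$ and $\kappa=d+2$. Start with $S=f^{-1}(1)$, and remove slabs from $S$ by Theorem 2 for as long as $|S|\ge N/h^{d+1}$, keeping $X$ fixed. While $2^{-i}N\le|S|\le2^{1-i}N$, each slab has at least $ch^{d+1}/i$ points. The number removed is therefore at most

$$\sum_{i\ge1}\frac{i\,2^{1-i}N}{c\,h^{d+1}}=\frac{4N}{c\,h^{d+1}}.$$

The remaining points are taken singly.

To the slab defined by $P$ assign the units $\mathbf 1[1+P\ge0]$ and $\mathbf 1[1-P\ge0]$. Both fire on the slab, and exactly one fires off it. Hence more than half of all the units fire at $x\in X$ exactly when $f(x)=1$. ∎

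Sections 3 and 4 prove Theorem 2.

## 3 ISOLATED SETS

From now on every point is given an extra first coordinate equal to 1. Distinct points then span distinct lines. Write $Q_D=\{1\}\times\{0,1\}^{D-1}$.

**Definition 3** A set $A\subseteq X$ is *isolated in $X$* if it is linearly independent and its span contains no other point of $X$.

Let $C$ be a linear subspace. Since $X$ is finite, some linear form vanishes on $C$ and at no point of $X\setminus C$. Adding a large multiple of this form to $P$ shows that

$$\text{a slab of degree }d\text{ in }X\cap C\text{ is a slab of degree }d\text{ in }X. \tag{1}$$

In particular, every isolated set is a slab.

### 3.1 ARBITRARY INPUTS

We first show that either a large isolated set exists or the dimension can be reduced. This is a relative of a theorem of Nelson and Norin [12] on independent flats in matroids. Here the flat must lie inside a prescribed subset.

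**Proposition 2** Let $X$ be a set of at most $N$ real points, where $N\ge2$, and let $S\subseteq X$ with $|S|\ge pN>0$. Let $j$ be the largest size of a subset of $S$ isolated in $X$. Then some subspace of dimension at most $5j(\log N)/p$ contains at least half of $S$.

*Proof.* For a subspace $C$, divide $X\setminus C$ into *$C$-classes* according to the subspace $C+\mathbb Rx$. Let $[x]_C$ be the class of $x$, and set

$$\Phi(C)=|X\cap C|\log N+\sum_{x\in X\setminus C}\log\big|[x]_C\big|.$$

Then $0\le\Phi\le N\log N$. No point's contribution decreases when $C$ is enlarged.

Given $C$, take a maximal set $A\subseteq S$ that is isolated in $X$ and whose span $U$ satisfies $U\cap C=\{0\}$. Put $C'=C+U$.

If $y\in S\setminus C'$, then $A\cup\{y\}$ is independent and its span meets $C$ trivially. By maximality it is not isolated. Since $A$ is isolated, the extra point lies outside $U$. Thus the $U$-class of $y$ has at least two points. On the other hand, every $y\notin C'$ satisfies $(U+\mathbb Ry)\cap(C+\mathbb Ry)=\mathbb Ry$. So outside $C'$, a $U$-class and a $C$-class share at most one point.

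Each $C'$-class $K$ is a union of $U$-classes and also a union of $C$-classes. Let $K_1$ be its largest $C$-class. Each $U$-class in $K$ that meets $S$ has at least half of its points outside $K_1$, so $|S\cap K|\le2|K\setminus K_1|$. The class of each point of $K\setminus K_1$ at least doubles on passing from $C$ to $C'$. Consequently

$$\Phi(C')\ge\Phi(C)+\tfrac12|S\setminus C'|.$$

Iterate from $C=\{0\}$. Each step adds at most $j$ dimensions. Each step that fails to capture half of $S$ raises $\Phi$ by at least $pN/4$. Hence at most $4(\log N)/p+1$ steps are needed. ∎

This already gives a form of Baum's theorem that needs no general position.

**Theorem 3** Let $X\subset\mathbb R^n$ have $N\ge2$ points, let $d\ge1$, and put $\Delta=\max_{\emptyset\ne Z\subseteq X}|Z|/r_d(Z)$. Then

$$\frac{\Delta}{5\log N}\le w_d(X)\le60\,\Delta\log^2N.$$

*Proof.* The lower bound follows from Proposition 1 and $w_d(X)\ge1$.

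For the upper bound, replace each point by its vector of monomials of degree at most $d$. Then $r_d$ becomes linear rank. Let $Z$ be the set of points not yet treated, and let $S$ be its larger label class. Proposition 2, applied to $Z$ with $p=1/2$, places at least $|Z|/4$ points in a subspace of dimension at most $10j\log N$. So $S$ has a subset isolated in $Z$ of size

$$j\ge|Z|/(40\Delta\log N).$$

This also holds trivially if $|Z|=1$. Remove that subset and repeat. The process ends within $30\Delta\log^2N$ steps.

The set removed at step $s$ is a slab in the current $Z$. Give its two units the output weight $\pm2^{-s}$ according to its label, and absorb constants into the output threshold. At each point of $X$, the sign of the total is that of the first slab containing it, which is the slab that removed it. ∎

### 3.2 BOOLEAN INPUTS

**Proposition 3** Let $y_1,\dots,y_r\in Q_D$ be linearly independent, with span $U$ and Gram matrix $G$.

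1. We have $1\le\det G\le D^r$, and every eigenvalue of $G$ is at least $(rD)^{-r}$.
2. Every point of $Q_D\setminus U$ is at distance at least $D^{-r/2}$ from $U$.
3. At most $2^r$ points of $Q_D$ are at distance less than $1/(2r+2)$ from $U$.

*Proof.* The determinant is a positive integer, and the diagonal entries of $G$ are at most $D$. Hadamard's inequality and the bound $rD$ on the trace give the first statement. A squared distance to $U$ is a ratio of two Gram determinants, which gives the second.

For the third, choose the $r$ coordinates whose minor is largest in absolute value. By Cramer's rule, every coordinate of a vector of $U$ is a combination of these $r$ with coefficients in $[-1,1]$. Two points within $\epsilon$ of $U$ that agree on the chosen coordinates therefore differ by at most $(2r+2)\epsilon$ in each coordinate. If $\epsilon<1/(2r+2)$, they coincide. ∎

The next estimate is a variant of an inequality of Kane and Tao [8]. Our exponent is weaker, but the coefficients are arbitrary.

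**Proposition 4** Let $Y\subseteq Q_D$, $v\in\mathbb R^D$ and $\lambda_1\lambda_2\ne0$. The equation $y=\lambda_1y_1+\lambda_2y_2+v$ has at most $|Y|^{33/17}$ solutions in $Y^3$.

*Proof.* Consider one coordinate. Any two admissible bit triples $(a,b,c)$ differ in at least two places. There are at most three of them, since $\lambda_1a+\lambda_2b$ takes at least three values on $\{0,1\}^2$. We claim that every distribution on them has entropy

$$H(a,b,c)\le\tfrac{11}{17}\big(H(a)+H(b)+H(c)\big). \tag{2}$$

With at most two atoms, the sum in parentheses is at least $2H(a,b,c)$, which suffices.

With three atoms, each bit is, up to complementation, the indicator of a different atom. Rename the bits so that $a$ and $b$ indicate the most likely and second most likely atoms. The first has probability $1-\epsilon$ with $\epsilon\le2/3$, and the second has probability at least $\epsilon/2$. The mutual information $I(a;b)$ is an average of nonnegative divergences over the value of $b$. The term $b=1$ alone gives $I(a;b)\ge\frac\epsilon2\log\frac1\epsilon$. Hence

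$$H(a,b,c)\le\epsilon\log\tfrac1\epsilon+\epsilon\log(2e)\le5.5\,\epsilon\log\tfrac1\epsilon\le11\,I(a;b).$$

Any two bits determine the triple. Summing over the three pairs gives

$$2\big(H(a)+H(b)+H(c)\big)\ge3H(a,b,c)+I(a;b),$$

and (2) follows.

Now take a uniformly random solution. Apply (2) in each coordinate, conditionally on all the earlier triples, and sum. By the chain rule, and because conditioning reduces entropy, $H(y_1,y_2,y)\le\frac{11}{17}\cdot3\log|Y|$. ∎

Odlyzko [13] proved that random vertices of the cube seldom span any further vertex. We need a version for an arbitrary subset.

**Proposition 5** Let $M$ be sufficiently large and $D\le M^{1/1000}$. Let $Y'\subseteq Y\subseteq Q_D$, with $|Y|\le M$ and $|Y'|\ge M^{0.99}$. If $1\le r\le(\log M)/200$, then $r$ independent uniform samples from $Y'$ are distinct and form a set isolated in $Y$ with probability at least $1-M^{-1/50}$.

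*Proof.* By Proposition 3, the samples $y_1,\dots,y_r$ are linearly dependent with probability at most $r2^r/|Y'|$.

Suppose they are linearly independent and some other $y\in Y$ equals $\sum\lambda_iy_i$. At least two coefficients are nonzero. At the cost of a factor $r^2$, assume these include $\lambda_1$ and $\lambda_2$. Condition on $y_3,\dots,y_r$, and fix $r-2$ coordinates on which they are independent. Two further coordinates complete a nonsingular minor of all $r$ samples.

The vector $\lambda$ is determined by the positions of those two coordinates and by the bits of $y_1,y_2,y$ in the $r$ positions. So it belongs to a list of at most $D^28^r$ vectors that depends only on $y_3,\dots,y_r$. Apply Proposition 4 to each. The total failure probability is at most

$$r2^rM^{-0.99}+r^2D^28^rM^{33/17-1.98}\le M^{-1/50}.\qquad ∎$$

## 4 CONSTRUCTION

We now prove Theorem 2. Put $h=\log N$. Implied constants depend only on $d$ and $\kappa$, and all estimates as $N\to\infty$ are uniform in $X$, $S$ and $p$.

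If $S$ has a subset of at least $h^{d+1}$ points isolated in $X$, we are done. Otherwise Proposition 2 gives a subspace $C$ of dimension $h^{O(1)}$ containing half of $S$. By (1) we may replace $X$ and $S$ by their intersections with $C$. Some $\dim C$ coordinates determine the vectors of $C$. We keep these, together with the first coordinate, and discard the rest. Thus we may assume

$$X\subseteq Q_D,\qquad D\le h^{O(1)},\qquad|X|\le N,\qquad|S|\ge pN/2.$$

**Definition 4** Let $1\le M<|X|$. For $x\in X$, take the shortest prefix of $x$ shared by at most $M$ points of $X$. The points with this prefix form the *$M$-cell* of $x$, and the length of the prefix is the *level* of the cell. An $M$-cell $F$ is *rich* if

$$|F\cap S|\ge\max\{p|F|/8,\ pM/(16D)\}.$$

The $M$-cells partition $X$, and decreasing $M$ refines the partition. Each cell's prefix extends by one bit a prefix shared by more than $M$ points. Hence there are at most $2DN/M$ cells. Those that are not rich contain at most $pN/8+pN/8$ points of $S$, so

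$$\text{there are at least }pN/(4M)\text{ rich }M\text{-cells.} \tag{3}$$

Set

$$M_1=N^{1/200},\qquad M_2=M_1^{1/200},\qquad t=\left\lceil\frac{\log h}{\log(1/p)}\right\rceil,\qquad R=hD.$$

Note that $1\le t\le\log h+1$ and $p^t\ge h^{-\kappa-1}$.

### 4.1 RANDOM WEIGHTS

Let $g$ be a standard Gaussian vector in $\mathbb R^D$. With probability $1-o(1)$ we have $\|g\|_1\le R$, and hence $|g\cdot x|\le R$ on $X$.

**Definition 5** A real number $u$ is an *$\eta$-pure shift* for a cell $F$ if exactly $t$ points $x\in F$ satisfy $|g\cdot x-u|\le\eta$, and all of them lie in $S$.

We show that pure shifts are plentiful because the numbers $g\cdot x$ are locally Poisson. Factorial moments were used for this purpose on the whole cube in [5]. For an arbitrary cell the local intensity is unknown, so we compare the moments with powers of the observed intensity.

**Proposition 6** There is a set $\mathcal E$ of $O(\log h)$ numbers, all between $h^{-O(1)}/M_2$ and $h^{O(1)}/M_2$, with the following property. For each rich $M_2$-cell $F$, with probability $1-o(1)$ there is an $\eta\in\mathcal E$ whose pure shifts for $F$ have Lebesgue measure at least $h^{-O(1)}$.

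*Proof.* Write $M=M_2$. Choose a constant $K\ge1$ with $R\le h^K$ and $16D/p\le h^K$, so that $|F\cap S|\ge Mh^{-K}$. Put

$$K'=2K+2,\qquad\tau=2^{-\sqrt h},\qquad q=\lceil\log^2h\rceil.$$

Let $\mathcal E$ consist of the powers of two in $[h^{-K'}/(4M),\,th^{K'}/M]$. They are all less than $\tau$. Tile the real line by intervals of length $\tau$.

*Step 1: moments.* Fix such an interval $I$, and fix $\eta\in\mathcal E$. Let $\xi(u)$ and $\zeta(u)$ count the points of $F\cap S$ and of $F\setminus S$, respectively, with $|g\cdot x-u|\le\eta$. With $(\cdot)_a$ denoting a falling factorial, define

$$\mu_{a,b}=\frac1\tau\int_I(\xi(u))_a(\zeta(u))_b\,du,\qquad\alpha=\mu_{1,0},\qquad\beta=\mu_{0,1}.$$

We claim that

$$\mathbb E\big(\mu_{a,b}-\alpha^a\beta^b\big)^2\le\tau^{1/2}\qquad\text{whenever }a+b\le q. \tag{4}$$

Put $r=a+b$; the case $r=0$ is trivial. Expanding the square gives three expectations, with coefficients $1,-2,1$. Each is a sum of probabilities

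$$\Pr\big(|g\cdot x_i-u_{\sigma(i)}|\le\eta\ \text{ for }i=1,\dots,2r\big). \tag{5}$$

Here $u_1,u_2,\dots$ are uniform on $I$ and independent of each other and of $g$. The map $\sigma$ records which positions share a shift. The tuple $(x_i)\in F^{2r}$ has a prescribed pattern of membership in $S$, the same in all three sums. Entries that share a shift are required to be distinct.

A linearly independent tuple occurs in all three sums. Let $\varphi$ be the density of $(g\cdot x_i)_i$. By Proposition 3, $\varphi(0)\le1$, and $|\nabla\varphi|\le(2qD)^q$ everywhere. Hence (5) equals

$$(2\eta)^{2r}\big(\varphi(u_0,\dots,u_0)\pm\tau h^{O(q)}\big),$$

where $u_0$ is the left endpoint of $I$. The main terms cancel between the three sums. Since $\eta M\le h^{O(1)}$, the errors total at most $\tau h^{O(q)}$.

Now take a dependent tuple, of rank $\rho_0<2r$. Let $\rho\ge\rho_0$ be the rank of the linear forms $g\cdot x_i-u_{\sigma(i)}$. These forms have integer coefficients, and their variables are independent with densities at most $1/\tau$. Choose a nonzero $\rho\times\rho$ minor and condition on the other variables. This bounds (5) by $(2\eta/\tau)^\rho$.

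Once a basis of the tuple is given, there are $2^{O(q^2)}$ ways to place it and fill in the other entries, by Proposition 3. If $\rho_0<\rho$, there are at most $M^{\rho-1}$ bases. If $\rho_0=\rho$, every linear relation among the $x_i$ also holds among the forms. Equal entries would then share a shift, which is forbidden. So the entries are distinct, and the basis is not isolated in $F$. By Proposition 5 with $Y'=Y=F$, there are at most $M^{\rho-1/50}$ such bases.

Dependent tuples therefore contribute at most

$$2^{O(q^2)}M^{-1/50}\big(h^{O(1)}/\tau\big)^{2q}=M^{-1/50+o(1)}.$$

This proves (4).

Call $I$ *regular* if $|\mu_{a,b}-\alpha^a\beta^b|\le\tau^{1/8}$ for all $a+b\le q$ and all $\eta\in\mathcal E$. By (4), a given interval is irregular with probability at most $h^{O(1)}\tau^{1/4}$. So with probability $1-o(1)$, the irregular intervals meeting $[-R,R]$ have total length at most $\tau^{1/8}$.

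*Step 2: intensities.* Assume $\|g\|_1\le R$. Let $\nu^+(I)$ count the points of $F\cap S$ with $g\cdot x\in I$. Let $\nu(I)$ count the points of $F$ with $g\cdot x$ in $I$ or in one of its two neighbours. Call $I$ *suitable* if

$$\nu^+(I)\ge p\,\nu(I)/100\qquad\text{and}\qquad h^{-K'}\le\frac{\nu(I)}{\tau M}\le h^{K'}.$$

We bound the sum of $\nu^+$ over the unsuitable intervals.

- Those failing the first condition contribute at most $3p|F|/100\le0.24\,|F\cap S|$.
- Those with $\nu(I)$ too small contribute at most $3RMh^{-K'}=o(|F\cap S|)$.
- The sum $\sum_I\nu^+(I)\nu(I)$ is at most the number of pairs in $F^2$ with $|g\cdot(x-x')|\le2\tau$. Distinct points are at distance at least 1, so this number has expectation at most $M+2\tau M^2$. With probability $1-o(1)$ it is at most $h\tau M^2$. The intervals with $\nu(I)$ too large then contribute at most $Mh^{1-K'}=o(|F\cap S|)$.

The suitable intervals thus hold at least half of $F\cap S$. Each holds at most $\tau Mh^{K'}$ points, so their total length is at least $h^{-K-K'}/2$.

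For each suitable $I$, choose the power of two $\eta$ satisfying $t/2<2\eta\nu(I)/\tau\le t$. It belongs to $\mathcal E$. Discard the irregular intervals and take the most frequent value of $\eta$. There remain regular intervals of total length at least $h^{-O(1)}$, on each of which

$$\alpha+\beta\le2\eta\nu(I)/\tau\le t,\qquad\alpha\ge\eta\nu^+(I)/\tau\ge pt/400.$$

*Step 3: inclusion and exclusion.* Take an odd integer $m$ between $q/2$ and $q-t$. The Bonferroni inequality gives

$$\mathbf 1[\xi=t,\ \zeta=0]\ \ge\ \binom\xi t\sum_{s=0}^m(-1)^s\binom{\xi-t+\zeta}{s}=\sum_{a+b\le m}(-1)^{a+b}\frac{(\xi)_{t+a}(\zeta)_b}{t!\,a!\,b!},$$

where all three expressions vanish when $\xi<t$. Average over one of the remaining intervals. The fraction of its points that are pure shifts is at least

$$\frac{\alpha^t}{t!}\sum_{s=0}^m\frac{(-\alpha-\beta)^s}{s!}-(q+1)^2\tau^{1/8}.$$

The sum is at least $e^{-t}-t^{m+1}/(m+1)!\ge e^{-t}/2$. Also $\alpha^t/t!\ge(p/400)^t$. By the choice of $t$, the fraction is at least $h^{-O(1)}$. ∎

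Fix $g$ with $\|g\|_1\le R$ for which the conclusion of Proposition 6 holds in at least half of the rich $M_2$-cells. Sort these cells by the value of $\eta$, by their level $i_2$, and by the level $i_1$ of the $M_1$-cell containing them. Keep the largest group and call its cells *good*. By (3) there are at least $h^{-O(1)}N/M_2$ good cells.

A good cell has at least $h^{-O(1)}M_2$ points, so an $M_1$-cell contains at most $h^{O(1)}M_1/M_2$ of them. There are at most $2DN/M_1$ $M_1$-cells. It follows that at least $h^{-O(1)}N/M_1$ of the $M_1$-cells each contain at least $h^{-O(1)}M_1/M_2$ good cells. Call these $M_1$-cells *fertile*. They all have level $i_1$.

Let $\pi(x)$ be the prefix of $x$ of length $i_2$, and let $z$ be a standard Gaussian vector in $\mathbb R^{i_2}$. Define

$$L=100\,h\,\eta M_1,\qquad P_0(x)=\frac{g\cdot x-L\,z\cdot\pi(x)}{\eta}.$$

Then $M_1^{0.99}\le L\le h^{O(1)}M_1/M_2$. The term in $z$ gives each good cell a shift of its own.

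**Proposition 7** Let $j=\lfloor\delta h/\log h\rfloor$, where $\delta>0$ is a sufficiently small constant. For each fertile cell $E$, with probability at least $N^{-1/1000}$ over $z$, the set $\{x\in E:|P_0(x)|\le1\}$ consists of $jt$ points, all in $S$.

*Proof.* Take $\delta$ small enough that $(2jD)^j\le M_1^{1/2}$. The implied constants below do not depend on $\delta$.

Let $Y=\pi(E)$, and let $Y'$ be the set of prefixes of the good cells in $E$. By Proposition 5 with $M=M_1$, at least $|Y'|^j/(2\,j!)$ of the $j$-element subsets of $Y'$ are isolated in $Y$. Fix one such subset $A$, with span $U$.

Let $\Omega_A$ be the event that, for every $y\in A$, the number $Lz\cdot y$ is an $\eta$-pure shift for the cell with prefix $y$. Pure shifts lie in $[-2R,2R]$. By Proposition 3, the density of $(z\cdot y)_{y\in A}$ on $[-2R/L,2R/L]^j$ is at least

$$(2\pi D)^{-j/2}\exp\big(-2jR^2L^{-2}(jD)^j\big)\ge\tfrac12(2\pi D)^{-j/2}.$$

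Therefore $\Pr(\Omega_A)\ge(h^{-O(1)}/L)^j$.

Condition on the values $z\cdot y$ for $y\in A$. For $y\in Y\setminus A$, the variable $z\cdot y$ is then Gaussian with standard deviation $\operatorname{dist}(y,U)$. This is positive because $A$ is isolated. There are two cases.

- If $\operatorname{dist}(y,U)\ge1/(2j+2)$, a given point with prefix $y$ satisfies $|P_0|\le1$ with probability at most $(2j+2)\eta/L$. The sum over the at most $M_1$ points of $E$ is less than $1/4$.
- At most $2^j$ prefixes are nearer to $U$, and each is at distance at least $D^{-j/2}$. A point with such a prefix $y$ can satisfy $|P_0|\le1$ only if $|Lz\cdot y|\le2R$. The total probability is at most $2^j\cdot4RD^{j/2}/L=o(1)$.

So, given $\Omega_A$, with probability at least $1/2$ the slab in $E$ consists of $t$ points of $S$ over each $y\in A$, and nothing else. These events are disjoint for different $A$. Their total probability is at least

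$$\frac{|Y'|^j}{4\,j!}\left(\frac{h^{-O(1)}}{L}\right)^j\ge h^{-O(j)}\ge N^{-1/1000},$$

provided $\delta$ is small enough. ∎

### 4.2 PROGRAMMED WEIGHTS

*Proof of Theorem 2 for $d=1$.* There are at least $h^{-O(1)}N^{0.995}$ fertile cells. By linearity of expectation, some $z$ gives the conclusion of Proposition 7 in at least $N^{0.99}$ of them. Fix this $z$.

Let $Y$ be the set of all prefixes of length $i_1$ of points of $X$. Let $Y'$ be the set of prefixes of the successful cells. By Proposition 5 with $M=N$, some $k=\lfloor h/200\rfloor$ elements of $Y'$ form a set isolated in $Y$. The vectors whose prefix lies in their span form a subspace $C$, and $X\cap C$ is exactly the union of the corresponding $k$ cells.

The slab defined by $P_0$ in $X\cap C$ lies in $S$, and its size is

$$kjt\ \ge\ c\,h\cdot\frac h{\log h}\cdot\frac{\log h}{\log(1/p)}=\frac{c\,h^2}{\log(1/p)}.$$

By (1) it is a slab in $X$. ∎

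*Proof of Theorem 2 for $d\ge2$.* Assume the theorem for degree $d-1$ and every $\kappa$. By (3), at least $N^{0.99}$ rich $M_1$-cells have a common level. By Proposition 5 we can choose $k=\lfloor h/200\rfloor$ of them, say $F_1,\dots,F_k$, whose prefixes are isolated among all the prefixes of that length occurring in $X$. As before, their union is $X\cap C$ for a subspace $C$. Since the prefixes are linearly independent, there are linear forms $\ell_1,\dots,\ell_k$ such that $\ell_i$ equals 1 on $F_i$ and 0 on the other chosen cells.

For large $N$ we have $\log|F_i|\ge h/201$. The density of $S$ in $F_i$ is at least $p/8\ge(\log|F_i|)^{-\kappa-1}$. By induction there is a polynomial $P_i$ of degree at most $d-1$ whose slab in $F_i$ lies in $S$ and has at least $c'h^d/\log(1/p)$ points.

The polynomial $\sum_i\ell_iP_i$ has degree at most $d$ and agrees with $P_i$ on $F_i$. Its slab in $X\cap C$ is the union of these $k$ slabs, and has at least $c\,h^{d+1}/\log(1/p)$ points. An application of (1) completes the proof. ∎

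## 5 CONCLUSION

At depth two, the relation suggested in [2] between the size of a circuit and the number of inputs that matter takes a simple form: *for hidden units of fixed degree $d$, the worst-case number of units needed to fit $N$ Boolean examples is of the order of $N/\log^{d+1}N$.* Up to a constant factor, no Boolean data set is harder than a subcube of about the same size, whatever the ambient dimension.

The result is asymptotic, and the constants in our construction are very large. It concerns exact fitting and says nothing about generalisation. Two questions remain. The first is whether $W_d(N)\log^{d+1}N/N$ tends to a limit, and if so to what. The second is whether the logarithmic gap in Theorem 3 can be closed, so as to give the order of $w_d(X)$ for every individual data set.
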